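\documentclass{llncs}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}

\newcommand{\sym}[1]{\mathit{#1}}
\newcommand{\vis}{\mathrm{vis}}
\newcommand{\Aux}{\sym{Aux}}
\newcommand{\App}{\sym{App}}
\newcommand{\Pre}{\sym{Pre}}
\newcommand{\Post}{\sym{Post}}
\newcommand{\match}{\sym{match}}
\newcommand{\Snap}{\sym{Snap}}
\newcommand{\inv}{\sym{inv}}
\newcommand{\pstart}{\mathsf{start}}
\newcommand{\pend}{\mathsf{end}}
\newcommand{\pfail}{\mathsf{fail}}

\title{On the Completeness of Hoare Calculi for Graph Transformations with Merging and Cloning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
Brenas, Echahed and Strecker gave a sound weakest precondition calculus for graph rewriting with additions, deletions, edge \emph{redirection}, node \emph{merging} and node \emph{cloning}. We study the converse of their theorem on finite graphs. We allow a proof to maintain auxiliary nodes, using a bounded number of elementary actions per rule application. With first-order assertions, the resulting calculus is sound, and it is complete relative to validity over finite graphs. Suppose that rules and proofs use the same repertoire of actions, which includes the additions and deletions. Then completeness holds exactly when the repertoire contains cloning, or contains neither merging nor redirection. Without auxiliary nodes, no logic with decidable model checking provides enough invariants. Finally, we show that proofs without auxiliary data can be checked effectively in the description logics $\mathcal{ALCUIOS}elf$ and $\mathcal{ALCQUOS}elf$ (without counting over the universal role), although the latter is not closed under substitutions.
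\end{abstract}

\section{Introduction}

Updates of databases, networks and pointer structures are conveniently written as graph rewrite rules. A verification method for such programs must accept only correct ones. One would also like to know that, when a program is correct, the method has a proof to offer.

Brenas, Echahed and Strecker~\cite{BES} consider specifications $\{\Pre\}(\mathcal R,s)\{\Post\}$, where $s$ is a strategy over a set $\mathcal R$ of rules that may merge and clone nodes. From loop invariants supplied by the user, they compute a correctness formula. Their main theorem says that the specification is correct if this formula is valid. The converse fails, because suitable invariants may not exist.

In this paper, we turn the implication into an equivalence for finite graphs and first-order assertions. A proof may keep \emph{auxiliary} nodes, labels and edges which the rules do not see, and may update them by a bounded number of elementary actions at each rule application. Then a specification is correct if and only if it has an annotation whose correctness formula is valid over finite graphs. The annotation is computed from $\Pre$, $\mathcal R$ and $s$, and it works for every postcondition.

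We also determine which actions this requires. Let rules and annotations use the same repertoire, consisting of the additions and deletions and of any choice among redirection, merging and cloning. The calculus is complete if and only if the repertoire contains cloning, or contains neither merging nor redirection (Theorem~\ref{th:main}). Thus adding merging to the classical actions destroys completeness, and adding cloning restores it.

Hoare calculi for graph programs have been developed with nested conditions~\cite{HP,PP12}, monadic second-order conditions~\cite{PP14} and first-order formulas~\cite{WP}. The closest work on completeness is that of Wulandari and Plump~\cite{WP} for the language GP~2. They obtain relative completeness, in the sense of Cook~\cite{Cook}, for a calculus with semantic assertions, and they note that their first-order calculus cannot express all the assertions it would need. We know of no earlier completeness theorem for graph rewriting with unrestricted loops in which invariants are finite first-order formulas without arithmetic.

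Several ingredients come from other areas. Auxiliary variables, and their use for recording histories, are classical in concurrency~\cite{OG,AL}. We choose their updates existentially, as is done for ghost state in Iris~\cite{Iris}. Our two ways of keeping old states resemble the techniques of persistent data structures~\cite{DSST}. Defining an order through coordinates is a device from finite model theory (see~\cite{GO}). The lower bound follows Ajtai's method of counting witnesses against parity~\cite{Ajtai}. Incompleteness for lack of assertions goes back to~\cite{Wand,BT}.

On the decidable side, Ahmetaj et al.~\cite{ACOS} verify loop-free updates in an expressive description logic, for which the problem is \textsc{coNExpTime}-complete. In~\cite{BES}, applicability of rules is expressed in description logics for tree-shaped left-hand sides, and $\mathcal{ALCQUO}$ and $\mathcal{ALCQUOS}elf$ are set aside because they are not closed under substitutions. We show that both logics can be used nevertheless, with arbitrary left-hand sides.

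Sections~\ref{sec:prelim} and~\ref{sec:grs} define graphs, actions, rules and strategies. Section~\ref{sec:verif} presents the calculus and proves it sound. The main theorem is proved in Section~\ref{sec:complete}. Other assertion logics are discussed in Section~\ref{sec:logics}, and Section~\ref{sec:concl} concludes.

\section{Preliminaries}\label{sec:prelim}

All graphs are finite. As in the substitution rules of~\cite{BES}, a role is a binary relation, so parallel edges with the same label are identified, and a predicate $\sym{Active}$ singles out the existing nodes. We fix a countably infinite set $\Delta$ of potential nodes.

\begin{definition}[Graph, validity]
An \emph{alphabet} $\sigma$ is a finite set of basic concepts and basic roles. A \emph{$\sigma$-graph} $G$ consists of a finite set $N^G\subseteq\Delta$, a subset of $N^G$ for each basic concept, and a binary relation on $N^G$ for each basic role. An \emph{edge} is a triple $(u,r,v)$ such that $r(u,v)$ holds. First-order formulas, with equality, are evaluated in the universe $\Delta$, where $\sym{Active}$ denotes $N^G$. A sentence is \emph{valid} if it holds in all graphs.
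\end{definition}

Inactive elements are interchangeable. A sentence of quantifier rank $\kappa$ therefore keeps its truth value when $\Delta$ is cut down to $N^G$ together with any $\kappa$ or more inactive elements. In particular, validity reduces to ordinary validity over finite structures.

\begin{definition}[Action, repertoire]
The \emph{elementary actions} are those of~\cite{BES}.
\begin{itemize}
\item $add_N(i)$ creates an isolated unlabeled node $i$, and $del_N(i)$ removes $i$ with its labels and incident edges.
\item $add_C(i,A)$ and $del_C(i,A)$ add and remove a node label. $add_E(i,j,r)$ and $del_E(i,j,r)$ add and remove an edge.
\item $i\gg j$ replaces every edge $(u,r,i)$ by $(u,r,j)$.
\item $mrg(i,j)$ replaces $j$ by $i$ in all labels and edges, and removes $j$.
\item $cl(i,j,L_1,\dots,L_5)$ creates a node $j$ with the labels of $i$. For $u\neq i$, it copies $(u,r,i)$ to $(u,r,j)$ if $r\in L_1$, and $(i,r,u)$ to $(j,r,u)$ if $r\in L_2$. It copies a loop $(i,r,i)$ to $(i,r,j)$ if $r\in L_3$, to $(j,r,i)$ if $r\in L_4$, and to $(j,r,j)$ if $r\in L_5$.
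\end{itemize}
An elementary action does nothing if the node to be created exists already, if another argument is not a node, or if it merges a node with itself. An \emph{action} $\alpha$ is a sequence of elementary actions whose arguments are names. We write $G[\alpha(\bar a)]$ for its result on $G$ when the names take the values $\bar a$.

The six additions and deletions are called \emph{basic}. A \emph{repertoire} $\Sigma$ consists of the basic actions and of a subset of $\{\gg,mrg,cl\}$. A \emph{$\Sigma$-action} uses only these kinds of elementary actions.
\end{definition}

The following three facts are read off the definition.
\begin{description}
\item[(A1)] An elementary action changes only atoms that involve one of its arguments.
\item[(A2)] It commutes with restricting the graph to any subset of $\Delta$ that contains its arguments.
\item[(A3)] Unless it is a cloning, it increases the number of nodes by at most one and the number of edges by at most one.
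\end{description}

We shall need formulas that speak about one graph defined inside another.

\begin{definition}[View]
Let $\sigma\subseteq\sigma'$. A \emph{view} $V$ assigns a $\sigma'$-formula, possibly with parameters, to $\sym{Active}$ and to each symbol of $\sigma$. The first of these must always define a finite set. In a $\sigma'$-graph $H$, the view defines the $\sigma$-graph $V(H)$ on this set whose labels and edges are given by the other formulas. For graphs, $G\approx_m G'$ means that a product of at most $m$ transpositions of $\Delta$ maps $G$ to $G'$.
\end{definition}

\begin{lemma}\label{lem:views}
Given a formula $\phi$, an action $\alpha$, views $V,V'$ and an integer $m$, one can compute:
\begin{enumerate}
\item a formula $\phi[\alpha]$ which holds in $G$ iff $\phi$ holds in $G[\alpha]$;
\item a formula $\phi^V$ which holds in $H$ iff $\phi$ holds in $V(H)$;
\item views $V[\alpha]$ and $\alpha(V)$ which define $V(H[\alpha])$ and $V(H)[\alpha]$ respectively;
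\item a formula $V\approx_m V'$ which holds in $H$ iff $V(H)\approx_m V'(H)$.
\end{enumerate}
The names of $\alpha$ are treated as free variables.
\end{lemma}

\begin{proof}
The first item is closure under substitutions~\cite{BES}. The truth of an atom after an elementary action is a quantifier-free condition on the graph before it, and the universe does not change. For the second item, replace each atom by its definition in $V$, restricted to the nodes of the view. For the third, apply $[\alpha]$ to the formulas of $V$, respectively take $(\theta[\alpha])^V$ for each atom $\theta$. For the fourth, quantify existentially over $2m$ elements. The product $\pi$ of the corresponding transpositions, some of which may be trivial, is definable with equality. It remains to say that each atom holds of $\bar u$ in $V$ iff it holds of $\pi(\bar u)$ in $V'$. \qed
\end{proof}

\section{Graph Rewriting Systems and Strategies}\label{sec:grs}

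\begin{definition}[Rule]
A \emph{rule} $\rho=(L,\alpha)$ consists of a graph $L$, whose nodes are names labeled by formulas with one free variable, and of an action $\alpha$. The nodes of $L$ are the \emph{old} names, and $\alpha$ creates none of them. The other names of $\alpha$ are \emph{new}, and each is created by exactly one elementary action.

Let $\bar x$ list all these names. The formula $\match_\rho(\bar x)$ says that the old names are nodes which satisfy the labels and edges of $L$, and that the new names are inactive and pairwise distinct. We write $G\to_\rho G[\alpha(\bar a)]$ when $G\models\match_\rho(\bar a)$.
\end{definition}

Matches need not be injective. Up to the end of Section~\ref{sec:complete}, one may add any first-order condition to $\match_\rho$, such as injectivity or the dangling condition.

\begin{definition}[Strategy]
Strategies over a finite set $\mathcal R$ of rules are given by
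\[ s::=\epsilon\mid\rho\mid\rho?\mid\rho!\mid s;s\mid s\oplus s\mid s^* \qquad(\rho\in\mathcal R).\]
We put $\App(\rho)=\App(\rho!)=\exists\bar x.\,\match_\rho$, $\App(s_0;s_1)=\App(s_0)$ and $\App(s_0\oplus s_1)=\App(s_0)\vee\App(s_1)$. In the remaining cases $\App(s)=\top$.
\end{definition}

When there is no match, $\rho$ stops without a result, $\rho?$ is skipped and $\rho!$ fails. The closure $s^*$ repeats $s$ while $\App(s)$ holds. We present this semantics, which is that of~\cite{BES}, by means of a control graph.

\begin{definition}[Control graph, run]
A \emph{transition} joins two control points and carries either a rule or a sentence, called a \emph{test}. The set $Tr(s,p,q)$ of transitions is defined as follows.
\begin{itemize}
\item For $\epsilon$, it consists of the test $\top$ from $p$ to $q$.
\item For $\rho$, it consists of the rule $\rho$ from $p$ to $q$. For $\rho?$ we add the test $\neg\App(\rho)$ from $p$ to $q$. For $\rho!$ we add this test from $p$ to a special point $\pfail$.
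\item For $s_0;s_1$, it is $Tr(s_0,p,p')\cup Tr(s_1,p',q)$ with a new point $p'$.
\item For $s_0\oplus s_1$, it is $Tr(s_0,p,q)\cup Tr(s_1,p,q)$.
\item For $s_0^*$, take new points $h$ (the \emph{head}) and $b$. The set consists of $Tr(s_0,b,h)$ and of the tests $\top$ from $p$ to $h$, $\App(s_0)$ from $h$ to $b$, and $\neg\App(s_0)$ from $h$ to $q$.
\end{itemize}
The \emph{control graph} of $s$ is $Tr(s,\pstart,\pend)$. A transition from $p$ to $q$ \emph{leads} from $(p,G)$ to $(q,G')$ if it carries a rule $\rho$ and $G\to_\rho G'$, or if it carries a test true in $G$ and $G'=G$. A \emph{run} is a finite sequence of such steps.
\end{definition}

\section{Verification}\label{sec:verif}

\begin{definition}[Specification, correctness]
A \emph{specification} is a triple $SP=\{\Pre\}(\mathcal R,s)\{\Post\}$ over an alphabet $\sigma$, where $\Pre$ and $\Post$ are sentences. A pair $(p,G)$ is \emph{reachable} if a run leads to it from some $(\pstart,G_0)$ with $G_0\models\Pre$. The specification is \emph{correct} if no pair $(\pfail,G)$ is reachable and $G\models\Post$ for every reachable pair $(\pend,G)$.
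\end{definition}

A proof works over a larger alphabet $\sigma'$. The symbols of $\sigma'\setminus\sigma$ are called \emph{auxiliary}, and they include a concept $\Aux$. The view $\vis$ keeps the nodes not labeled $\Aux$, which we call \emph{visible}, and forgets the auxiliary symbols. By (A2), an action over $\sigma$ commutes with $\vis$ if none of its arguments is labeled $\Aux$.

\begin{definition}[Annotation]
A \emph{$\Sigma$-annotation} $\mathcal A$ of $SP$ consists of such an alphabet $\sigma'$, an integer $m$, and the following data over $\sigma'$: a $\Sigma$-action $\beta_0$, a finite set $B_e$ of $\Sigma$-actions for each rule transition $e$, and a sentence $\inv$ for each closure.
\end{definition}

Informally, $\beta_0$ sets up the auxiliary data. Each application of a rule must then be reproduced, on the visible part and up to renaming, by some action of $B_e$. Let $\match^+_\rho$ be $\match_\rho^{\vis}$ together with the condition that the new names are inactive in the whole graph. For a transition $e$ carrying $\rho=(L,\alpha)$, we put
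\[
wp(e,Q)=\forall\bar x.\Big(\match^+_\rho(\bar x)\Rightarrow\bigvee_{\beta\in B_e}\exists\bar y.\big(\vis[\beta]\approx_m\alpha(\vis)\ \wedge\ Q[\beta]\big)\Big),
\]
where $\bar y$ lists the names of $\beta$ outside $\bar x$. For a transition $e$ carrying a test $\phi$, we put $wp(e,Q)=(\phi^{\vis}\Rightarrow Q)$. Figure~\ref{fig:wp} extends $wp$ to strategies.

\begin{figure}[t]
\[
\begin{array}{l}
wp(\epsilon,Q)=Q\qquad wp(\rho,Q)=wp(e,Q)\qquad wp(s^*,Q)=\inv\\
wp(\rho!,Q)=wp(e,Q)\wedge\App(\rho)^{\vis}\\
wp(\rho?,Q)=wp(e,Q)\wedge(\neg\App(\rho)^{\vis}\Rightarrow Q)\\
wp(s_0;s_1,Q)=wp(s_0,wp(s_1,Q))\\
wp(s_0\oplus s_1,Q)=wp(s_0,Q)\wedge wp(s_1,Q)\\[2mm]
vc(s_0;s_1,Q)=vc(s_0,wp(s_1,Q))\wedge vc(s_1,Q)\\
vc(s_0\oplus s_1,Q)=vc(s_0,Q)\wedge vc(s_1,Q)\\
vc(s^*,Q)=vc(s,\inv)\wedge(\inv\wedge\App(s)^{\vis}\Rightarrow wp(s,\inv))\\
\hspace{5.2em}{}\wedge(\inv\wedge\neg\App(s)^{\vis}\Rightarrow Q)
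\end{array}
\]
\caption{Weakest preconditions and verification conditions. Here $e$ is the transition of the given occurrence of $\rho$. In the cases not shown, $vc$ is $\top$.}\label{fig:wp}
\end{figure}

\begin{definition}[Correctness formula]
Let $\sym{Blank}$ say that all auxiliary symbols are empty, and let $\bar y$ list the names of $\beta_0$. We put
\begin{align*}
\sym{Init}(Q)&=\big(\Pre\wedge\sym{Blank}\Rightarrow\exists\bar y.\,(\vis[\beta_0]\approx_m\vis\ \wedge\ Q[\beta_0])\big),\\
correct(SP,\mathcal A)&=\sym{Init}(wp(s,\Post^{\vis}))\wedge vc(s,\Post^{\vis}).
\end{align*}
We say that $\mathcal A$ \emph{proves} $SP$ if this first-order sentence is valid.
\end{definition}

There is no side condition: the formula itself checks that the auxiliary updates are always possible and do not disturb the program.

A \emph{plain} annotation has no auxiliary data. It reads $\Aux$ as $\bot$, and has $\sigma'=\sigma$, $m=0$, $\beta_0$ empty and $B_e=\{\alpha\}$. Then $wp(\rho,Q)$ amounts to $\forall\bar x.(\match_\rho\Rightarrow Q[\alpha])$. This is the calculus of~\cite{BES}, with the names of $\alpha$ explicitly bound to the match. In the clause for closures we use $vc(s,\inv)$, as the soundness proof of~\cite{BES} does.

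Consider a family $(I_p)$ of sentences, one for each control point. It is \emph{inductive} if $\sym{Init}(I_{\pstart})$ is valid and $I_p\Rightarrow wp(e,I_q)$ is valid for every transition $e$ from $p$ to $q$. It is \emph{safe} if $I_{\pend}\Rightarrow\Post^{\vis}$ and $\neg I_{\pfail}$ are valid.

\begin{lemma}\label{lem:floyd}
An annotation proves $SP$ iff there is a safe inductive family which assigns to each head the invariant of its closure.
\end{lemma}

\begin{proof}
The operators $wp$, $vc$ and $\sym{Init}$ are monotone in $Q$ with respect to valid implication. No transition leaves $\pend$ or $\pfail$, so we may take $I_{\pend}=\Post^{\vis}$ and $I_{\pfail}=\bot$. It then suffices to prove the following claim. For all sentences $I_p,I_q$, the sentence $(I_p\Rightarrow wp(s,I_q))\wedge vc(s,I_q)$ is valid iff the new points of $Tr(s,p,q)$ can be given sentences, with the heads receiving their invariants, so that the implications of all its transitions are valid.

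We argue by induction on $s$. For $\epsilon$, $\rho$, $\rho?$ and $\rho!$, both sides state the same implications. For a choice, combine the two induction hypotheses. For $s_0;s_1$, take $I_{p'}=wp(s_1,I_q)$ from left to right. From right to left, use the validity of $I_{p'}\Rightarrow wp(s_1,I_q)$ and monotonicity. For $s_0^*$, take $I_b=\inv\wedge\App(s_0)^{\vis}$ from left to right. From right to left, this sentence implies $I_b$, and hence $wp(s_0,\inv)$. The two other tests give the two remaining implications. \qed
\end{proof}

\begin{lemma}\label{lem:sim}
Let $(I_p)$ be inductive.
\begin{enumerate}
\item If the $\sigma$-graph $G$ satisfies $\Pre$, then some $H=G[\beta_0(\bar b)]$ satisfies $I_{\pstart}$ and $\vis(H)\cong G$.
\item Suppose that $H\models I_p$, that $\vis(H)\cong G$, and that $e$ leads from $(p,G)$ to $(q,G')$. Then some $H'$ satisfies $I_q$ and $\vis(H')\cong G'$. Moreover, $H'=H$ if $e$ is a test, and otherwise $H'$ results from $H$ by an action of $B_e$.
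\end{enumerate}
\end{lemma}

\begin{proof}
For the first item, regard $G$ as a $\sigma'$-graph satisfying $\sym{Blank}$. The second item is immediate for a test. For a rule $(L,\alpha)$, transport the match from $G$ to $\vis(H)$ and give the new names distinct values outside $N^H$. This yields $\bar a$ with $H\models\match^+_\rho(\bar a)$ and $\vis(H)[\alpha(\bar a)]\cong G'$. Since $H\models wp(e,I_q)$, some action of $B_e$ produces the required $H'$. \qed
\end{proof}

\begin{theorem}[Soundness]\label{th:sound}
A specification proved by an annotation is correct.
\end{theorem}

\begin{proof}
Take the family given by Lemma~\ref{lem:floyd}. By Lemma~\ref{lem:sim} and induction on runs, for every reachable $(p,G)$ there is $H\models I_p$ with $\vis(H)\cong G$. Safety gives $p\neq\pfail$, and it gives $G\models\Post$ if $p=\pend$. \qed
\end{proof}

\section{Completeness}\label{sec:complete}

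We say that the calculus is \emph{complete for} $\Sigma$ if every correct specification whose rules use $\Sigma$-actions is proved by some $\Sigma$-annotation.

\begin{theorem}[Completeness]\label{th:main}
On finite graphs and with first-order assertions, the calculus is complete for a repertoire $\Sigma$ if and only if
\begin{equation}\label{eq:cond}
cl\in\Sigma\qquad\text{or}\qquad\Sigma\cap\{mrg,\gg\}=\emptyset.
\end{equation}
When \eqref{eq:cond} holds, one can compute from $\Pre$, $\mathcal R$ and $s$ a $\Sigma$-annotation $\mathcal A$ such that, for every $\Post$, the specification is correct iff $correct(SP,\mathcal A)$ is valid.
\end{theorem}

The repertoire of all actions satisfies \eqref{eq:cond}, so the equivalence applies to every first-order specification.

In the next three subsections we assume \eqref{eq:cond}. We make all earlier graphs of a run definable in the current one, so that an invariant can say that they form a run. Let $k$ bound the number of old names in a rule, and take $m=k$. The auxiliary roles are $\sym{fst}$, $\sym{snd}$, $\sym{born}$, $\sym{died}$ and $\sym{arg}_1,\dots,\sym{arg}_k$. The auxiliary concepts are $\Aux$, $\sym{Time}$, $\sym{Digit}$, a concept $\sym{Did}_e$ for each rule transition $e$, and a concept $\sym{Was}_\theta$ for each $\sigma$-atom $\theta$ in the variables $v_1,\dots,v_k$. Here a \emph{$\sigma$-atom} is an atom whose symbol belongs to $\sigma$.

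\subsection{Rewriting without loss}

A graph is \emph{tidy} if every node that carries an auxiliary concept carries $\Aux$.

\begin{lemma}\label{lem:keep}
For each rule $\rho=(L,\alpha)$ over $\Sigma$, one can compute a $\Sigma$-action $\alpha^\circ$ with the following property. Let $H$ be tidy, let $H\models\match^+_\rho(\bar a)$, and let $a_1,\dots,a_l$ be the values of the old names. For suitable values of the remaining names, the graph $K=H[\alpha^\circ]$ satisfies:
\begin{description}
\item[(K1)] $N^H\subseteq N^K$;
\item[(K2)] a $\sigma$-atom over $N^H$ has the same value in $H$ and in $K$, unless all its arguments are among $a_1,\dots,a_l$;
\item[(K3)] $\Aux^H\subseteq\Aux^K$, and every other auxiliary symbol has the same extension in $H$ and in $K$;
\item[(K4)] $\vis(K)\approx_k\vis(H)[\alpha(\bar a)]$.
\end{description}
\end{lemma}

\begin{proof}
Suppose first that $\Sigma$ contains only basic actions. Obtain $\alpha^\circ$ from $\alpha$ by replacing each $del_N(i)$ by $add_C(i,\Aux)$. Then (K1) and (K3) are clear. Each elementary action of $\alpha^\circ$ changes at most one atom, all of whose arguments are named. As the new names lie outside $N^H$, this gives (K2).

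For (K4), we show by induction that corresponding prefixes of $\alpha^\circ$ on $H$ and of $\alpha$ on $\vis(H)$ give the same visible graph. An action $add_N(i)$ takes effect on both sides, because $i$ has been inactive until then. Any other action has the same visible effect on both sides if all its arguments are visible. Otherwise it has no visible effect on either side.

Suppose now that $cl\in\Sigma$. Let $R$ be the set of roles of $\sigma$, let $x_1,\dots,x_l$ be the old names, and let $y_1,\dots,y_l$ be further names. The action $\alpha^\circ$ performs, in this order:
\begin{enumerate}
\item $cl(x_i,y_i,R,R,\emptyset,\emptyset,R)$ for $i=1,\dots,l$;
\item $add_C(x_i,\Aux)$ for $i=1,\dots,l$;
\item the action $\alpha$ with each $x_i$ replaced by $y_i$.
\end{enumerate}
Give $y_i$ an inactive value $b_i$ outside $\bar a$, in such a way that $b_i=b_j$ iff $a_i=a_j$. A repeated cloning then does nothing.

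When $b_i$ is created, it has the same labels as $a_i$, the same $\sigma$-loops, and the same $\sigma$-edges to and from every third node. Hence replacing $a_i$ by $b_i$ in a set of previously existing nodes preserves the induced $\sigma$-graph up to this renaming. After the second phase, the visible graph is therefore $\pi(\vis(H))$, where $\pi$ exchanges each $a_i$ with $b_i$. The nodes $b_i$ have no auxiliary edge, and by tidiness they have no auxiliary label.

All arguments in the third phase lie outside $N^H$. By (A1), this phase changes no atom over $N^H$. It creates no auxiliary label or edge either, because its arguments have none to copy or move. This proves (K1)--(K3). Finally, the third phase commutes with $\vis$, so $\vis(K)=\pi(\vis(H)[\alpha(\bar a)])$. \qed
\end{proof}

\begin{example}
For $\alpha=mrg(x_1,x_2)$, the action $\alpha^\circ$ clones both nodes, hides the originals and merges the clones. The originals still show which neighbors belonged to which node.
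\end{example}

\subsection{Recording a run}

Each rule application will create a node labeled $\sym{Time}$. We need a definable linear order on these \emph{time nodes}, although basic actions can add only boundedly many edges per step. We give each time node two coordinates, and we let the time nodes themselves store the order of the coordinates.

Enumerate the pairs $(a,b)$ of natural numbers with $a\le b$, by second and then by first component:
\[ \gamma_0=(0,0),\quad\gamma_1=(0,1),\quad\gamma_2=(1,1),\quad\gamma_3=(0,2),\ \dots \]
A graph \emph{has a clock} if its time nodes can be listed as $t_0,\dots,t_n$ and its $\sym{Digit}$ nodes as $d_0,\dots,d_c$ so that the following holds. The second component of $\gamma_n$ is $c$, and the $\sym{fst}$- and $\sym{snd}$-edges are exactly $(t_i,\sym{fst},d_a)$ and $(t_i,\sym{snd},d_b)$, for $i\le n$ and $\gamma_i=(a,b)$.

\begin{lemma}\label{lem:clock}
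A sentence $\sym{Clock}$ expresses that a graph has a clock. In such graphs, a fixed formula defines the order $t_0<\dots<t_n$.
\end{lemma}

\begin{proof}
Put $\sym{Pair}(a,b)=\exists t.(\sym{fst}(t,a)\wedge\sym{snd}(t,b))$. For digits $a,b$, let $a\preceq b$ mean $\sym{Pair}(a,b)\vee\neg\sym{Pair}(b,b)$. The sentence $\sym{Clock}$ says:
\begin{itemize}
\item there is a time node, and $\sym{fst}$, $\sym{snd}$ are functions from the time nodes to the digits;
\item $t\mapsto(\sym{fst}(t),\sym{snd}(t))$ is injective, and $\sym{snd}$ is onto;
\item $\preceq$ is a linear order on the digits;
\item $\sym{Pair}$ is an initial segment of $\{(a,b)\mid a\preceq b\}$, ordered by second and then by first component.
\end{itemize}
A graph satisfying this sentence has a clock: list its finitely many digits along $\preceq$.

Conversely, in a graph with a clock, $d_a\preceq d_b$ holds iff $a\le b$. Indeed, if $\sym{Pair}(d_b,d_b)$ holds, then $\sym{Pair}(d_a,d_b)$ holds exactly for $a\le b$. If it does not hold, then $b=c$ and both sides are true for every $a$. So $\sym{Clock}$ is satisfied. The order of time nodes is obtained by comparing their pairs. \qed
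\end{proof}

A clock is advanced by adding one time node, at most one digit and two edges. We call this a \emph{tick}, and we label the nodes it creates with $\Aux$.

Let $\sym{Log}$ say that the graph is tidy, that it has a clock, and that a node carries $\Aux$ iff it is a time node, a digit, or the source of a $\sym{died}$-edge to a time node. A time node \emph{covers} a tuple if it has an $\sym{arg}$-edge to every component of the tuple.

\begin{definition}[Snapshot]
For a time node $t$, the view $\Snap(t)$ is defined as follows. Its nodes are the nodes, other than time nodes and digits, which have no $\sym{born}$-edge to a time node $t'>t$ and no $\sym{died}$-edge to a time node $t'\le t$.

Consider a $\sigma$-atom $P(u_1,\dots,u_j)$ over these nodes, where $j\le2$. If no $t'>t$ covers $\bar u$, the atom has its current value. Otherwise let $t'$ be the least such time node. The atom is then true iff there are indices $i_1,\dots,i_j$ with
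\[ \sym{arg}_{i_1}(t',u_1)\wedge\dots\wedge\sym{arg}_{i_j}(t',u_j)\wedge\sym{Was}_{P(v_{i_1},\dots,v_{i_j})}(t'). \]
\end{definition}

This definition is first-order by Lemma~\ref{lem:clock}. If $H\models\sym{Log}$, the snapshot of the last time node is $\vis(H)$.

\begin{lemma}\label{lem:log}
For each transition $e$ carrying a rule $\rho=(L,\alpha)$, one can compute a finite set $B_e$ of $\Sigma$-actions with the following property. Let $H\models\sym{Log}\wedge\match^+_\rho(\bar a)$ have the time nodes $t_0<\dots<t_n$. Then some action of $B_e$, with suitable values for its remaining names, yields a graph $H'\models\sym{Log}$ such that:
\begin{enumerate}
\item its time nodes are $t_0<\dots<t_n<t_{n+1}$, and $\sym{Did}_e$ is the only $\sym{Did}$-label of $t_{n+1}$;
\item the snapshots and $\sym{Did}$-labels of $t_0,\dots,t_n$ are the same as in $H$;
\item $\vis(H')\approx_k\vis(H)[\alpha(\bar a)]$.
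\end{enumerate}
\end{lemma}

\begin{proof}
Apply $\alpha^\circ$ to obtain the graph $K$ of Lemma~\ref{lem:keep}. By (K3), it has the same clock as $H$. Perform a tick, let $t=t_{n+1}$ be the new time node, and add:
\begin{itemize}
\item the label $\sym{Did}_e$ on $t$, and the edges $(t,\sym{arg}_i,a_i)$ for $i\le l$;
\item the label $\sym{Was}_\theta$ on $t$, for each $\sigma$-atom $\theta(v_1,\dots,v_l)$ true of $a_1,\dots,a_l$ in $H$;
\item the edge $(u,\sym{born},t)$ for each $u\in N^K\setminus N^H$;
\item the edge $(u,\sym{died},t)$ for each $u\in\Aux^K\setminus\Aux^H$.
\end{itemize}
By (A1), each of these nodes $u$ is the value of a name of $\alpha^\circ$. The whole action is thus determined by whether the tick creates a digit, by a set of atoms, and by two sets of names. Let $B_e$ contain all these finitely many variants.

The result $H'$ is tidy and has a clock. Apart from the nodes created by the tick, the nodes that acquired $\Aux$ are exactly those that acquired a $\sym{died}$-edge. Hence $H'\models\sym{Log}$. Item~1 holds by construction, and item~3 follows from $\vis(H')=\vis(K)$ and (K4).

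For item~2, the labels are unchanged by (K3). Fix $i\le n$. Every node of $H'$ outside $N^H$ is a time node, a digit, or born at $t>t_i$. Every node of $H$ is still present, has no new $\sym{born}$-edge, and has a new $\sym{died}$-edge only if it goes to $t$. So $\Snap(t_i)$ keeps its nodes.

Now take a $\sigma$-atom over these nodes, with arguments $\bar u$. If one of $t_{i+1},\dots,t_n$ covers $\bar u$, its value is read from unchanged data. Otherwise its value in the old snapshot is its value in $H$. If $t$ covers $\bar u$, the labels of $t$ return exactly this value. If $t$ does not cover $\bar u$, the new snapshot uses the value in $H'$, which equals the value in $H$ by (K2). \qed
\end{proof}

\subsection{The invariants}

\begin{proposition}\label{prop:pos}
If \eqref{eq:cond} holds, one can compute from $\Pre$, $\mathcal R$ and $s$ a $\Sigma$-annotation which proves $\{\Pre\}(\mathcal R,s)\{\Post\}$ whenever this specification is correct.
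\end{proposition}

\begin{proof}
Take the sets $B_e$ of Lemma~\ref{lem:log}. Let $\beta_0$ create a clock consisting of $t_0$ and $d_0$, both labeled $\Aux$.

For control points $p,q$, consider the simple paths from $p$ to $q$ that consist of tests, including the empty path if $p=q$. Let $\sym{Path}_{p,q}$ be the disjunction, over these paths, of the conjunction of their tests. Tests do not change the graph. Hence $G\models\sym{Path}_{p,q}$ iff tests alone lead from $(p,G)$ to $(q,G)$.

Let each rule transition $e$ go from $p_e$ to $q_e$ and carry $\rho_e=(L_e,\alpha_e)$. We put
\begin{align*}
\sym{At}_q(t)={}&\big(t\text{ is first}\wedge(\Pre\wedge\sym{Path}_{\pstart,q})^{\Snap(t)}\big)\\
&{}\vee\bigvee_e\big(t\text{ is not first}\wedge\sym{Did}_e(t)\wedge\sym{Path}_{q_e,q}^{\Snap(t)}\big).
\end{align*}
Let $\sym{Hist}$ say that $\sym{Log}$ holds and that, for all consecutive time nodes $t<t'$ and all $e$ with $\sym{Did}_e(t')$,
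\begin{equation}\label{eq:step}
\sym{At}_{p_e}(t)\ \wedge\ \exists\bar x.\big(\match_{\rho_e}^{\Snap(t)}(\bar x)\wedge\Snap(t')\approx_k\alpha_e(\Snap(t))\big).
\end{equation}
Finally, let $I_q$ say that $\sym{Hist}$ holds and that $\sym{At}_q$ holds of the last time node. A closure with head $h$ receives the invariant $I_h$. None of this depends on $\Post$. By Lemma~\ref{lem:floyd}, it remains to check two properties of the family $(I_q)$.

\emph{The family is inductive.} After $\beta_0$ has been applied to a graph $G$ satisfying $\Pre\wedge\sym{Blank}$, the sentence $\sym{Log}$ holds and the only snapshot is $G$. So $\sym{Init}(I_{\pstart})$ is valid.

For a test $\phi$ from $p$ to $q$, the sentence $\sym{Path}_{o,p}\wedge\phi$ implies $\sym{Path}_{o,q}$ for every point $o$. As the last snapshot is the visible graph, $I_p\wedge\phi^{\vis}$ implies $I_q$.

For a rule transition $e$, let $H\models I_{p_e}\wedge\match^+_{\rho_e}(\bar a)$, and take $H'$ from Lemma~\ref{lem:log}. By item~2 of that lemma, \eqref{eq:step} remains true for the old pairs of time nodes, and $\sym{At}_{p_e}(t_n)$ remains true. In $H'$, the snapshots of $t_n$ and $t_{n+1}$ are $\vis(H)$ and $\vis(H')$. By item~3, $\bar a$ therefore witnesses \eqref{eq:step} for the new pair. The empty path gives $\sym{At}_{q_e}(t_{n+1})$. Hence $H'\models I_{q_e}$. Together with item~3, this shows that $I_{p_e}\Rightarrow wp(e,I_{q_e})$ is valid.

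\emph{The family is safe if the specification is correct.} Let $H$ be any graph satisfying $\sym{Hist}$, with time nodes $t_0<\dots<t_n$. We show by induction on $i$ that $\sym{At}_q(t_i)$ implies that $(q,\Snap(t_i))$ is reachable. For $i=0$, this is what the first disjunct says.

For $i>0$, take the transition $e$ given by the second disjunct. By \eqref{eq:step} and the induction hypothesis, $(p_e,\Snap(t_{i-1}))$ is reachable, and $e$ leads from it to a pair $(q_e,G)$ with $G\cong\Snap(t_i)$. Reachability is invariant under permutations of $\Delta$, so $(q_e,\Snap(t_i))$ is reachable. Tests lead from there to $q$.

Taking $i=n$, we see that $H\models I_q$ implies that $(q,\vis(H))$ is reachable. Safety now follows from correctness. \qed
\end{proof}

\subsection{Merging or redirection without cloning}

A sequence of $n$ merges or redirections can erase about $n^2$ bits of information. Without cloning, an annotation can retain only $O(n\log n)$ of them. We let the erased bits be a certificate of parity, and we use the following bound, obtained independently in a similar form in~\cite{IMP}.

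\begin{theorem}[H\aa stad~\cite{Hastad}]\label{th:hastad}
For fixed $d$, a circuit of depth $d$ and size $S$, with negations and with conjunctions and disjunctions of unbounded fan-in, has correlation at most $2^{-\Omega(N/(\log S)^{d-1})}$ with the parity of $N$ bits.
\end{theorem}

The correlation is the absolute difference between the fractions of inputs on which the two functions agree and disagree.

\begin{proposition}\label{prop:neg}
If $\Sigma$ contains $mrg$ or $\gg$, but not $cl$, the calculus is not complete for $\Sigma$.
\end{proposition}

\begin{proof}
\emph{The specification.} We use the concepts $\sym{Tok}$, $\sym{Odd}$ and the roles $r$, $f$, $\sym{lt}$. The rules are
\[
\begin{array}{llcl}
\mu: & x\xrightarrow{f}y & \to & del_E(x,y,f);\ mrg(y,x),\\
\rho_0: & x\xrightarrow{r}y,\quad z:\sym{Tok}\wedge\neg\sym{Odd} & \to & del_E(x,y,r);\ add_C(z,\sym{Odd}),\\
\rho_1: & x\xrightarrow{r}y,\quad z:\sym{Tok}\wedge\sym{Odd} & \to & del_E(x,y,r);\ del_C(z,\sym{Odd}).
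\end{array}
\]
If $mrg\notin\Sigma$, we replace $mrg(y,x)$ by $x\gg y$. The strategy is $\mu^*;(\rho_0\oplus\rho_1)^*$, and $\Post$ says that no node carries $\sym{Odd}$.

Call the source of an $f$-edge an \emph{alias}. The \emph{cell} of an edge $(u,r,v)$ is $(u,v')$ if $f(v,v')$ holds, and it is $(u,v)$ if $v$ is not an alias. The sentence $\Pre$ says:
\begin{enumerate}
\item exactly one node carries $\sym{Tok}$, and none carries $\sym{Odd}$;
\item the $f$-edges are not loops and are pairwise node-disjoint, and no $r$-edge leaves an alias;
\item $\sym{lt}$ is a strict linear order on the nodes that are not aliases;
\item distinct $r$-edges have distinct cells;
\item in the lexicographic order of cells, the first $r$-edge does not end in an alias, the last one does, and of two consecutive $r$-edges exactly one does.
\end{enumerate}
These conditions are first-order, the last one being vacuous if there is no $r$-edge. They force the number of $r$-edges to be even. The first loop moves every $r$-edge to its cell, so it preserves their number. It also preserves condition~1. The second loop deletes the $r$-edges one by one and flips $\sym{Odd}$ each time. Hence the specification is correct.

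\emph{A family of runs.} For $w\in\{0,1\}^{n\times n}$, let $G_w$ have the nodes $a_1,\dots,a_n$, $b_1,\dots,b_n$, ordered in this way by $\sym{lt}$. The node $a_1$ carries $\sym{Tok}$, and there is an edge $(a_i,r,b_j)$ iff $w_{ij}=1$. In the variant with redirection, $G_w$ also has isolated nodes $c_1,\dots,c_n$. Call $w$ \emph{even} if it has an even number of ones, and \emph{odd} otherwise.

For even $w$, construct $\widehat G_w$ from $G_w$ as follows. Add the nodes $c_j$ if they are absent, and add the edges $(c_j,f,b_j)$. Then replace every second edge $(a_i,r,b_j)$, in lexicographic order, by $(a_i,r,c_j)$. The graph $\widehat G_w$ satisfies $\Pre$, has $3n$ nodes, and has exactly $n$ more edges than $G_w$. The first loop turns it into $G_w$ by $n$ applications of $\mu$.

\emph{Counting auxiliary data.} Suppose that a $\Sigma$-annotation proves the specification. Let $I$ be the invariant of the second loop, and let $\lambda$ bound the lengths of the actions in the annotation. By Lemmas~\ref{lem:floyd} and~\ref{lem:sim}, for every even $w$ there is $H_w\models I$ with $\vis(H_w)\cong G_w$, obtained from $\widehat G_w$ by at most $\lambda(n+1)$ elementary actions.

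Put $M=(\lambda+3)(n+1)$. By (A3), the graph $H_w$ has at most $M$ nodes, and at most $n+\lambda(n+1)\le M$ of its edges lie outside $\vis(H_w)$. Fix a set $W\subseteq\Delta$ of size $M$ that contains the common node set of the graphs $G_w$. After renaming, we have $\vis(H_w)=G_w$ and $N^{H_w}\subseteq W$.

Let $\mathbf 0$ be the zero matrix. A \emph{frame} is a $\sigma'$-graph $D$ with $N^D\subseteq W$ and $\vis(D)=G_{\mathbf 0}$ that has at most $M$ edges outside $\vis(D)$. The number of frames is at most
\[ 2^{(|\sigma'|+1)M}\,(|\sigma'|M^2+1)^M=2^{O(n\log n)}. \]
Let $D+w$ be $D$ with the edges $(a_i,r,b_j)$ added for $w_{ij}=1$. Then $\vis(D+w)=G_w$, and each $H_w$ is of the form $D+w$.

If $w$ is odd, the second loop leads from $G_w$ to a graph that violates $\Post$. By Lemma~\ref{lem:sim} and safety, $D+w\not\models I$ for every frame $D$. By the pigeonhole principle, there is thus a frame $D$ such that the property $D+w\models I$ holds for no odd $w$ and for at least $2^{n^2-O(n\log n)}$ even $w$. Its correlation with parity is at least $2^{-O(n\log n)}$.

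\emph{The contradiction.} Let $\kappa$ be the quantifier rank of $I$. We can evaluate $I$ in $D+w$ over $W$ together with $\kappa$ further elements. Expand the quantifiers into conjunctions and disjunctions. Every atom becomes a constant or a bit $w_{ij}$, so we obtain a circuit of size polynomial in $n$ and of depth $d$ independent of $n$. By Theorem~\ref{th:hastad}, its correlation with parity is at most $2^{-\Omega(n^2/(\log n)^{d-1})}$. For large $n$, this contradicts the previous bound. \qed
\end{proof}

Theorem~\ref{th:main} follows from Theorem~\ref{th:sound} and Propositions~\ref{prop:pos} and~\ref{prop:neg}.

\section{Assertion Logics}\label{sec:logics}

\subsection{Logics that lack invariants}

One might hope to avoid auxiliary nodes by using a richer logic, or to keep them and use a decidable logic such as the two-variable fragment with counting, $\mathcal C^2$. Neither works. The calculus makes sense when invariants are arbitrary isomorphism-closed classes of graphs, with $Q[\beta]$ read as a preimage. Lemmas~\ref{lem:floyd} and~\ref{lem:sim} then hold with the same proofs.

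\begin{theorem}\label{th:limits}
There is a correct first-order specification, using only basic actions, which is proved by no annotation of either of the following kinds:
\begin{enumerate}
\item no action adds the label $\Aux$, and the invariants are decidable isomorphism-closed classes of graphs;
\item the actions are arbitrary, and the invariants are $\mathcal C^2$ sentences.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $X_0,X_1\subseteq\mathbb N$ be disjoint, recursively enumerable and recursively inseparable. Take deterministic counter machines $M_0,M_1$ on the same counters~\cite{Minsky} such that $M_i$, started on $(n,0,\dots,0)$, halts iff $n\in X_i$, and then with the counters $(n,0,\dots,0)$. Let their only common state be the halting state of $M_0$, which is the initial state of $M_1$.

Encode a configuration as a graph without edges in which each node has exactly one label. One node carries the state, and the value of counter $j$ is the number of nodes labeled $A_j$. Each instruction is translated into rules that relabel the state node. An increment creates an $A_j$-node, a decrement deletes one, and a zero test has the condition $\neg\exists u.A_j(u)$ in its left-hand side. Let $s_i$ be the choice among the rules of $M_i$. Let $\Pre$ say that the graph encodes the initial configuration of $M_0$ on some input. With the strategy $s_0^*;s_1^*$ and the postcondition $\bot$, the specification is correct, because $X_0\cap X_1=\emptyset$.

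Suppose that an annotation of one of the two kinds proves it, and let $I$ be the invariant of the second loop. Let $C_n$ encode the initial configuration of $M_1$ on input $n$. Let $Y$ be the set of all $n$ for which some $H\models I$ satisfies $\vis(H)\cong C_n$. For the first kind, we also require that $H$ has no $\Aux$-node. Lemma~\ref{lem:sim} and safety give $X_0\subseteq Y$ and $Y\cap X_1=\emptyset$.

For the first kind, there are finitely many candidates $H$ up to isomorphism, and we can test each of them. For the second kind, $\vis(H)\cong C_n$ is expressed by a $\mathcal C^2$ sentence. So is the statement that there are sufficiently many inactive elements and that they have no labels or edges. Finite satisfiability of $\mathcal C^2$ is decidable~\cite{GOR}. In both cases $Y$ is a decidable set that separates $X_0$ from $X_1$, a contradiction. \qed
\end{proof}

The first item covers plain annotations in monadic or full second-order logic. The same encoding shows that the correct specifications are not recursively enumerable, since one can specify that $M_0$ diverges on a given input. Hence validity in Theorem~\ref{th:main} cannot be replaced by derivability in a sound, effective proof system.

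\subsection{Description logics}

Although decidable logics may lack invariants, they allow a proposed proof to be checked automatically. Let $\mathcal L$ be $\mathcal{ALCQUOS}elf$ or $\mathcal{ALCUIOS}elf$, with the usual syntax and semantics~\cite{BES,DL}. Numbers are written in unary, and counting over the universal role $U$ is excluded. A concept used as an assertion means that all nodes satisfy it. A nominal denotes an element of $\Delta$ that stays fixed during a run. Validity and correctness refer to all choices of these elements. Plain annotations involve no renaming, so they remain sound in the presence of nominals.

\begin{theorem}\label{th:dl}
Consider specifications with plain annotations whose assertions and left-hand side labels are concepts of $\mathcal L$. All actions are allowed. Validity of the correctness formula is decidable in \textsc{2ExpTime}. It is \textsc{ExpTime}-complete if the left-hand sides are trees directed away from their roots. For strategies without closures, it is equivalent to correctness.
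\end{theorem}

Instead of eliminating substitutions, we represent all graphs along a path in one interpretation. The underlying distinction between named and unnamed elements is known from action formalisms~\cite{BLMSW}. We use the following results on the logics $\mathcal{ZOQ}$ and $\mathcal{ZOI}$, which contain $\mathcal{ALCQOS}elf$ and $\mathcal{ALCIOS}elf$ respectively. With unary numbers, satisfiability of knowledge bases is in \textsc{ExpTime}, and entailment of unions of conjunctive queries is in \textsc{2ExpTime}~\cite{CEO}. Both problems have the same answers over finite and over arbitrary models~\cite{BK}.

\begin{proof}
\emph{Segments.} Attach $\Pre$ to $\pstart$, $\Post$ to $\pend$, the false sentence to $\pfail$, and the invariants to the heads. A \emph{segment} is a path $e_1\cdots e_l$ between two such points that has none of them in its interior. For plain annotations, $wp(e,\cdot)$ distributes over conjunctions. Unfolding Figure~\ref{fig:wp} thus turns the correctness formula into the conjunction, over all segments, of
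\[ P\Rightarrow wp(e_1,\dots wp(e_l,Q)\dots), \]
where $P$ and $Q$ are attached to the two ends. The formula is therefore invalid iff some segment has a run from a graph satisfying $P$ to a graph violating $Q$. This proves the last claim. Every cycle contains a head, so segments have linear length, and there are at most exponentially many.

Fix a segment. For each of its tests, fix truth values of the sentences $\App(\rho)$ that make the test true. Introduce separate names for each rule application, for a match witnessing each true $\App(\rho)$, and for a node violating $Q$ if $Q$ is a concept. Let $X$ be the set of values of these names and of the nominals. We look for graphs $G_0,\dots,G_\ell$, each obtained from the previous one by a given elementary action with arguments in $X$. They must meet polynomially many requirements of four forms: a literal over $X$ holds, a named node satisfies a concept, all nodes satisfy a concept, or a rule has no match.

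\emph{Bounding the successors of named nodes.} If $\mathcal L$ has inverse roles, put $Y=X$. Otherwise, consider each $x\in X$, each $t\le\ell$ and each subconcept $(<n\ r\ C)$ or $\exists r.C$ with $r$ a basic role, taking $n=1$ in the latter case. Select $n$ of the $r$-successors of $x$ that satisfy $C$ in $G_t$, or all of them if there are fewer. Let $Y$ consist of $X$ and the selected nodes. Delete from every $G_t$ all edges from $X$ to $\Delta\setminus Y$.

This deletion commutes with the actions, since such edges arise only from edges of the same form and influence no other atom. By induction on concepts, it preserves the extension of every subconcept. Indeed, only nodes of $X$ lose successors, they keep enough witnesses, and no loop is deleted. It also creates no match. Without inverse roles, we may thus assume that there are no edges from $X$ to $\Delta\setminus Y$.

\emph{The knowledge base.} The set $Y$ has polynomial size. Enumerate the equalities between names and the restrictions of all $G_t$ to $Y$. By (A2), we can check that they agree with the actions and the literals. By (A1), the nodes outside $X$, their labels and the edges between them are the same in all $G_t$. For a node $u\notin Y$ and a node $x\in X$ of $G_{t+1}$, the edge $(u,r,x)$ lies in $G_{t+1}$ iff $G_t$ has an edge $(u,r,x')$ with $x'\in F_{t,r,x}$. Here $F_{t,r,x}\subseteq X$ is a set of at most two nodes of $G_t$, determined by the action and the enumerated data. The same holds for edges $(x,r,u)$, with sets $F_{t,r^-,x}$.

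Introduce pairwise distinct individuals: $x_t$ for each $t$ and each node $x\in X$ of $G_t$, one for each node of $Y\setminus X$, and a dummy. Let $Z$ be the concept of all other elements. Let $N_t$ be the union of $Z$, of $Y\setminus X$ and of the individuals $x_t$. The knowledge base fixes the labels and edges among the individuals in each $N_t$ as enumerated, and it contains the inclusions
\[ Z\ \sqsubseteq\ \Big(\exists r.\{x_{t+1}\}\Leftrightarrow\bigvee_{x'\in F_{t,r,x}}\exists r.\{x'_t\}\Big). \]
With inverse roles, it contains the same inclusions for $r^-$. Without them, it states that no $x_t$ has a successor in $Z$. In a finite model, the subgraphs induced by $N_0,\dots,N_\ell$ form a sequence $G_0,\dots,G_\ell$ that follows the actions. Conversely, every such sequence with the enumerated restrictions, and with the assumed absence of edges, gives a model by gluing its graphs along the nodes outside $X$.

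A requirement about a concept in $G_t$ is expressed by relativizing the concept to $N_t$. After naming the relativized labels, the absence of a match in $G_t$ says that a conjunctive query is false. Finally, we eliminate $U$ by enumerating truth values for the subconcepts $\exists U.C$, innermost first. A false one gives $C\sqsubseteq\bot$. A true one gives the dummy a successor in $C$ along a fresh role.

We are left with exponentially many questions of polynomial size. Each asks whether a $\mathcal{ZOQ}$ or $\mathcal{ZOI}$ knowledge base has a finite model that falsifies a union of conjunctive queries. This gives the \textsc{2ExpTime} bound. A directed tree query is a concept, so in that case only satisfiability tests remain, which gives \textsc{ExpTime}.

For hardness, the specification $\{C\}(\emptyset,\epsilon)\{\bot\}$ is incorrect iff $C$ holds everywhere in some nonempty graph. This problem is \textsc{ExpTime}-hard for $\mathcal{ALC}$, which has the finite model property~\cite{DL}. \qed
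\end{proof}

\section{Conclusion}\label{sec:concl}

We have extended the calculus of~\cite{BES} with auxiliary nodes and shown that, for first-order assertions, it is sound and complete relative to validity over finite graphs. The extension cannot be avoided, and completeness holds for exactly five of the eight repertoires of actions. Cloning, which was introduced as a modeling device, is what proofs about merging and redirection require. We have also seen that a description logic need not be closed under substitutions for its correctness formulas to be decidable.

The computed invariants record entire runs, and they are not meant to replace the short invariants that a user may find. Two questions are left for future work: for which strategies a small amount of auxiliary data suffices, and whether cloning is still needed when invariants are monadic second-order.

\end{document}
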